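# A Short Proof of PAC Learnability under Performativity

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier can change the distribution on which it is evaluated. Kirev, Baltadzhiev and Konstantinov (2025) proved Rademacher generalization bounds for two families of such performative shifts, and deduced that agnostic PAC learnability is preserved under both. We give one short proof that covers both families, with smaller constants. Its main step is a coupling that writes the generalization gap, up to a term independent of the classifier, as a conditional expectation of the Rademacher process of the hypothesis class. The proof needs no contraction lemma, no complexity bound for a loss class and no VC theory. The only non-trivial tool is the bounded differences inequality, which is used once per tail and whose proof we include.

## 1 Introduction

Predictions often influence the outcomes they concern: a prognosis affects a patient, and a congestion forecast redirects drivers. Performative prediction (Perdomo et al., 2020) models this by evaluating each classifier on the distribution that it induces. The statistical difficulty is that the training data are collected before deployment.

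Kirev, Baltadzhiev and Konstantinov (2025), henceforth KBK, showed that such data suffice for binary classification under linear posterior drifts and under bounded reweightings. Their main result (Theorem 4.1 and Corollary 4.1 there, with Theorem 5.1 for reweightings) has two parts. The first bounds the gap between the performative risk and an empirical estimate, uniformly over a class $\mathcal H$, in terms of the empirical Rademacher complexity $\mathfrak R_n(\mathcal H)$. The second says that minimizing this estimate is a PAC learner whenever $\mathcal H$ is agnostic PAC-learnable in the usual sense.

**Contributions** We prove both parts by a shorter route, summarized below.

| Task | Existing proof | This proof |
|---|---|---|
| Bound the expected gap | Symmetrize over a loss class, then compare that class with $\mathcal H$, by splitting a supremum for drifts and by Talagrand's contraction lemma for reweightings | One coupling identity for both models |
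| Pass to high probability | Two concentration bounds per tail | One per tail |
| Show that $\mathfrak R_n(\mathcal H)\to0$ | Use the no-free-lunch theorem to get finite VC dimension, then the Sauer–Shelah and Massart lemmas, or chaining | Run the given learner on random signs |

First, we recall the setting and note that every loss of a binary prediction is affine in that prediction (Section 3). Next, we state the coupling, the generalization bound and the learnability result (Section 4). Finally, we obtain the result for reweightings by substituting two constants (Section 5). All proofs are in Appendix A, and none uses a result of KBK.

## 2 Related Work

**Performative Prediction** The learning model, the two families of shifts and their unbiased risk estimates are due to KBK. Kim and Perdomo (2023) study outcomes that depend on the features and the prediction, and use randomized trial data to reduce their problem to cost-sensitive classification. Rodemann et al. (2026) prove generalization bounds for Wasserstein-sensitive maps and strongly convex losses. These works make different assumptions. We keep the setting of KBK and change only the proof.

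**Rademacher Bounds** The standard argument (Koltchinskii, 2001; Bartlett and Mendelson, 2002) combines symmetrization, contraction and concentration. The shortest previous route we know to a bound of KBK's form is to quote this argument from Mohri et al. (2018, Theorem 3.3 and Lemma 5.7). That route contains the same steps and does not reach KBK's constants: without performativity, its confidence term has coefficient $3$, where KBK state $1+\sqrt2$. Our coefficient is $2$.

Our coupling combines the independent copy of classical symmetrization (Giné and Zinn, 1984) with the replacement of weights by random labels, as in agnostic boosting (Kalai and Kanade, 2009). We have not seen this coupling stated before. The two ideas in our concentration step are known. Bartlett et al. (2002) apply bounded differences to a deviation minus its penalty. The increment bound $1/n$ for Rademacher averages is part of their self-bounding property (Boucheron et al., 2003), which Oneto et al. (2013) used to improve constants.

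**Learnability and Complexity** The usual passage from learnability to small Rademacher complexity goes through the VC dimension (Shalev-Shwartz and Ben-David, 2014), and KBK follow it. We use instead a version of the random-label argument that bounds minimax excess risk from below by Rademacher complexity (see Rakhlin and Sridharan, 2014). Kothari and Livni (2018) give a computational analogue. We claim no novelty for this idea, and prove the form that we need in Lemma 4.3.

## 3 Framework

### 3.1 Basic Setup

Let $\mathcal H$ be a non-empty class of functions from $\mathcal X$ to $\mathcal Y=\{-1,1\}$. The sample $S=(Z_1,\dots,Z_n)$ consists of independent copies of $Z=(X,Y)\sim\mathcal D$. As usual, all functions and suprema are assumed measurable.

**Performative Risk** Deploying $h$ replaces the law $\mathbb P$ of $Z$ by a law $\tilde{\mathbb P}_h$, specified by a distribution map $\tilde{\mathcal D}(h,\mathcal D)$. The performative risk is
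$$\mathrm{PR}(h)=\tilde{\mathbb P}_h[h(X)\ne Y].$$

**Definition 3.1** (KBK). An algorithm is a *performative agnostic PAC learner* for $\mathcal H$ relative to $\tilde{\mathcal D}$ if, for all $\epsilon,\delta\in(0,1)$, there is a number $n_{\mathcal H}(\epsilon,\delta)$ with the following property. For every $\mathcal D$, given $n\ge n_{\mathcal H}(\epsilon,\delta)$ samples from $\mathcal D$, the algorithm returns $h_S\in\mathcal H$ such that
$$\mathrm{PR}(h_S)\le\inf_{h\in\mathcal H}\mathrm{PR}(h)+\epsilon$$
with probability at least $1-\delta$. If such an algorithm exists, $\mathcal H$ is *performatively agnostic PAC-learnable*.

Ordinary agnostic PAC learnability is the case $\tilde{\mathbb P}_h=\mathbb P$. We denote its sample complexity by $m_{\mathcal H}(\epsilon,\delta)$.

**Pointwise Losses** Let $\ell(z,u)$ be a bounded real function of an example $z=(x,y)$ and a prediction $u\in\{-1,1\}$. Since $u$ has only two values,
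$$\ell(z,u)=b(z)+w(z)\,u,\tag{1}$$
where $b$ and $w$ are the half-sum and half-difference of $\ell(\cdot,1)$ and $\ell(\cdot,-1)$. We call $\ell$ a *$(W,C)$-loss* if $|w|\le W$ and all values of $\ell$ lie in an interval of length $C$. Its risk and empirical risk are
$$L(h)=\mathbb E\,\ell(Z,h(X)),\qquad L_n(h)=\frac1n\sum_{i=1}^n\ell(Z_i,h(X_i)).$$
The function $L_n$ takes finitely many values on $\mathcal H$, so it has a minimizer.

### 3.2 Linear Posterior Performative Drift

Write $p(x)=\mathbb P[Y=1\mid X=x]$. In KBK's linear model the law of $X$ is unchanged, and
$$\tilde{\mathbb P}_h[Y=1\mid X=x]=\begin{cases}a_1p(x)+a_2,&h(x)=1,\\ a_3p(x)+a_4,&h(x)=-1.\end{cases}\tag{2}$$
The parameters are known to the learner, and $a_2$, $a_4$, $a_1+a_2$ and $a_3+a_4$ lie in $[0,1]$.

## 4 PAC Learnability under the Linear Drift

We first express the performative risk through a pointwise loss. The subsequent arguments apply to every such loss.

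### 4.1 Performative Empirical Risk

KBK define the performative empirical risk (PER) by
$$\mathrm{PR}_n(h)=\frac1n\sum_{i=1}^n\big(\alpha_1h(X_i)+\alpha_2Y_i+\alpha_3Y_ih(X_i)+\alpha_4\big),$$
where
$$\alpha_1=\tfrac{2-a_1-2a_2-a_3-2a_4}{4},\quad \alpha_2=\tfrac{a_3-a_1}{4},\quad \alpha_3=-\tfrac{a_1+a_3}{4},\quad \alpha_4=\tfrac{2-a_1-2a_2+a_3+2a_4}{4}.$$
Their observation that PER is unbiased takes the following form.

**Lemma 4.1.** *Under (2), we have $\mathrm{PR}=L$ and $\mathrm{PR}_n=L_n$ for the loss (1) with*
$$b(z)=\alpha_2y+\alpha_4,\qquad w(z)=\alpha_1+\alpha_3y.$$
*This is a $(W,C)$-loss with $W=|\alpha_1|+|\alpha_3|$ and $C=2(|\alpha_1|+|\alpha_2|+|\alpha_3|)$.*

### 4.2 Generalization Bounds

**Definition 4.1.** For independent uniform signs $\sigma_1,\dots,\sigma_n$, the empirical Rademacher complexity at $x_1,\dots,x_n$ is
$$\mathfrak R_n(\mathcal H)=\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_ih(x_i).$$
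Unless stated otherwise, it is evaluated at the sample points $X_1,\dots,X_n$.

The next lemma does the work of both symmetrization and contraction.

**Lemma 4.2** (Coupling). *Suppose $|w|\le W$. Jointly with $Z$, one can construct a point $U$ distributed as $X$ and a uniform sign $\sigma$ independent of $U$, such that for every classifier $h$,*
$$\mathbb E[w(Z)h(X)]-w(Z)h(X)=2W\,\mathbb E[\sigma h(U)\mid Z].\tag{3}$$

The construction rounds the weight $w(Z)/W$ to a random label. A fair coin then decides whether to flip that label or to redraw the whole example. Averaging (3) over the sample bounds the expected gap, and concentration gives the main theorem.

**Theorem 4.1.** *For every $(W,C)$-loss, every $\mathcal D$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{h\in\mathcal H}|L(h)-L_n(h)|\le\Delta:=2W\,\mathfrak R_n(\mathcal H)+(C+2W)\sqrt{\frac{\ln(2/\delta)}{2n}}.\tag{4}$$
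*In particular, under the drift (2), with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*
$$|\mathrm{PR}(h)-\mathrm{PR}_n(h)|\le2(|\alpha_1|+|\alpha_3|)\,\mathfrak R_n(\mathcal H)+2\big(2|\alpha_1|+|\alpha_2|+2|\alpha_3|\big)\sqrt{\frac{\ln(2/\delta)}{2n}}.\tag{5}$$

**Remark 4.1.** KBK's Theorem 4.1 has the same first term as (5). Its second term is
$$2\big((1+\sqrt2)|\alpha_1|+|\alpha_2|+(1+\sqrt2)|\alpha_3|\big)\sqrt{\frac{\ln(4/\delta)}{2n}},$$
so (5) implies it for all parameter values. The bound (4) also covers their extension to arbitrary real coefficients $\alpha_i$.

To deduce learnability, we need $\mathfrak R_n(\mathcal H)$ to vanish. The reason it does is that a learner must fit $n$ random signs almost as well as the best hypothesis, after seeing only a bounded number of them.

**Lemma 4.3.** *If $\mathcal H$ is agnostic PAC-learnable, then for all $\gamma\in(0,1)$, all $n$ and all $x_1,\dots,x_n$,*
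$$\mathfrak R_n(\mathcal H)\le4\gamma+\frac{m_{\mathcal H}(\gamma,\gamma)}{n}.$$

**Corollary 4.1.** *Suppose that $\mathrm{PR}=L$ for a $(W,C)$-loss available to the learner, with $W$ and $C$ independent of $\mathcal D$. Let $h_S^*$ minimize $L_n$ over $\mathcal H$. With probability at least $1-\delta$,*
$$\mathrm{PR}(h_S^*)\le\inf_{h\in\mathcal H}\mathrm{PR}(h)+2\Delta.$$
*If $\mathcal H$ is agnostic PAC-learnable, then $S\mapsto h_S^*$ is a performative agnostic PAC learner.*

Under (2), the hypothesis holds by Lemma 4.1, and $\Delta$ is the right-hand side of (5). This gives both assertions of KBK's Corollary 4.1, for the same learning algorithm. Lemma 4.3 does not give the optimal decay rate of $\mathfrak R_n(\mathcal H)$, and neither assertion requires it. Any sharper estimate can be substituted into $\Delta$.

### 4.3 Imperfect Information about the Drift

Suppose the learner knows only that each $a_i$ lies in an interval of length $\epsilon_i$. It computes an estimate $\overline{\mathrm{PR}}_n$ by using fixed points $\bar a_i$ of these intervals in place of the $a_i$. The following implies KBK's Theorem 4.2.

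**Corollary 4.2.** *Let $\Delta$ be the right-hand side of (5). With probability at least $1-\delta$, every minimizer $\bar h$ of $\overline{\mathrm{PR}}_n$ over $\mathcal H$ satisfies*
$$\mathrm{PR}(\bar h)\le\inf_{h\in\mathcal H}\mathrm{PR}(h)+2\Delta+2\sum_{i=1}^4\epsilon_i.$$

## 5 Learnability under Bounded Reweightings

KBK also allow both the features and the labels to shift, under the following conditions.

**Assumption 5.1.** There is a function $\psi$ with values in $[0,M]$ such that, for every $h\in\mathcal H$, the law $\tilde{\mathbb P}_h$ has density $\psi(x,y,h(x))$ with respect to $\mathbb P$.

Values of $\psi$ that no hypothesis uses can be set to zero, so this is equivalent to their Assumptions 5.1. As in their work, the learner is given $\psi$, and $M$ is a fixed constant. In this setting PER is
$$\mathrm{PR}_n(h)=\frac1n\sum_{i=1}^n\psi(X_i,Y_i,h(X_i))\,\mathbf 1_{\{h(X_i)\ne Y_i\}}.$$

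**Theorem 5.1.** *Under Assumption 5.1, let $h_S^*$ minimize $\mathrm{PR}_n$ over $\mathcal H$. With probability at least $1-\delta$,*
$$\mathrm{PR}(h_S^*)\le\inf_{h\in\mathcal H}\mathrm{PR}(h)+2M\,\mathfrak R_n(\mathcal H)+4M\sqrt{\frac{\ln(2/\delta)}{2n}}.$$
*If $\mathcal H$ is agnostic PAC-learnable, then $S\mapsto h_S^*$ is a performative agnostic PAC learner.*

This implies KBK's Theorem 5.1, whose last term is $(4+2\sqrt2)M\sqrt{\ln(4/\delta)/(2n)}$.

## 6 Conclusion

In both of KBK's models, the performative risk is the expectation of a loss that is affine in the prediction. One coupling and one concentration bound per tail then give their generalization theorems, and a random-label argument gives learnability. The method relies on the prediction being binary and entering the loss only at the current point. Shifts that depend on the classifier's values elsewhere, as in strategic classification, fall outside it.

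# Supplementary Material

- Appendix A proves the statements of Sections 4 and 5, in order.
- Appendix B states the bounded differences inequality and recalls its standard proof.

## A Proofs

### A.1 Proof of Lemma 4.1

Set
$$\ell(z,1)=1-a_2-a_1\frac{1+y}{2},\qquad \ell(z,-1)=a_4+a_3\frac{1+y}{2}.\tag{6}$$
Since $\mathbb E[(1+Y)/2\mid X]=p(X)$, equation (2) gives
$$\mathbb E[\ell(Z,h(X))\mid X]=\tilde{\mathbb P}_h[Y\ne h(X)\mid X].$$
The law of $X$ is unchanged, so $L=\mathrm{PR}$. The half-sum and half-difference of the functions in (6) are $\alpha_2y+\alpha_4$ and $\alpha_1+\alpha_3y$, so $L_n=\mathrm{PR}_n$. The triangle inequality gives $|w|\le W$ and $|\ell-\alpha_4|\le C/2$. ∎

### A.2 Proof of Lemma 4.2

Given $Z$, draw a sign $T$ with $W\,\mathbb E[T\mid Z]=w(Z)$. This is possible because $|w|\le W$. Let $(X',T')$ have the law of $(X,T)$ and be independent of $(Z,T)$. Toss an independent fair coin and set
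$$(U,\sigma)=\begin{cases}(X',T')&\text{on heads},\\ (X,-T)&\text{on tails}.\end{cases}$$
For every measurable $A\subseteq\mathcal X$ and each sign $s$,
$$\mathbb P[U\in A,\sigma=s]=\tfrac12\mathbb P[X\in A,T=s]+\tfrac12\mathbb P[X\in A,T=-s]=\tfrac12\mathbb P[X\in A].$$
Thus $(U,\sigma)$ has the required law. Averaging over the coin also gives
$$2\,\mathbb E[\sigma h(U)\mid Z]=\mathbb E[Th(X)]-\mathbb E[T\mid Z]\,h(X).$$
Multiplying by $W$ yields (3). ∎

Here conditioning on $Z$ means integrating out $T$, $(X',T')$ and the coin. Hence (3) holds for all $h$ at once, with no exceptional null sets.

### A.3 Proof of Theorem 4.1

Let
$$\Phi=\sup_{h\in\mathcal H}\big(L(h)-L_n(h)\big),\qquad G=\Phi-2W\,\mathfrak R_n(\mathcal H).$$

**Step 1: $\mathbb EG\le0$.** Apply Lemma 4.2 independently to each $Z_i$. By (1) and (3),
$$L(h)-L_n(h)=\Big(\mathbb E\,b(Z)-\frac1n\sum_{i=1}^nb(Z_i)\Big)+2W\,\mathbb E\Big[\frac1n\sum_{i=1}^n\sigma_ih(U_i)\,\Big|\,S\Big].$$
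The first term has mean zero and does not involve $h$. Bounding the average in the second term by its supremum over $\mathcal H$, we get
$$\mathbb E\Phi\le2W\,\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_ih(U_i)=2W\,\mathbb E\,\mathfrak R_n(\mathcal H).$$
The equality holds because the $U_i$ are independent copies of $X$, and the $\sigma_i$ are independent uniform signs, independent of the $U_i$.

**Step 2: $G$ concentrates.** Changing $Z_i$ changes $\Phi$ by at most $C/n$. Let $r_i$ be the expression in Definition 4.1 with the $i$-th summand deleted, so that $r_i$ does not depend on $Z_i$. Then
$$r_i\le\mathfrak R_n(\mathcal H)\le r_i+\frac1n.$$
The left inequality follows by moving the expectation over $\sigma_i$ inside the supremum, and the right one from $|h|=1$.

Changing $Z_i$ therefore changes $G$ by at most $(C+2W)/n$. By Step 1 and the bounded differences inequality (Lemma B.1), with probability at least $1-\delta/2$,
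$$G\le(C+2W)\sqrt{\frac{\ln(2/\delta)}{2n}}.$$
The same bound applies to $-\ell$, which is also a $(W,C)$-loss. A union bound gives (4), and Lemma 4.1 turns (4) into (5). ∎

### A.4 Proof of Lemma 4.3

Put $m=m_{\mathcal H}(\gamma,\gamma)$. Draw independent uniform signs $\sigma_1,\dots,\sigma_n$, and write $c(h)=\frac1n\sum_i\sigma_ih(x_i)$. Independently, draw i.i.d. uniform indices $J_1,\dots,J_m\in\{1,\dots,n\}$. Let $\hat h$ be the learner's output on the examples $(x_{J_k},\sigma_{J_k})$, $k\le m$.

Given the signs, these examples are i.i.d. from the uniform distribution on the list $(x_i,\sigma_i)_{i\le n}$, under which $h$ has error $(1-c(h))/2$. The excess error of $\hat h$ is at most $\gamma$ with probability at least $1-\gamma$, and is always at most $1$. Its expectation is thus at most $2\gamma$, so
$$\mathfrak R_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}c(h)\le4\gamma+\mathbb E\,c(\hat h).$$
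Given the indices, $\hat h$ is independent of each $\sigma_i$ whose index was not drawn, so the corresponding terms of $c(\hat h)$ have mean zero. At most $m$ terms remain, each at most $1/n$. Hence $\mathbb E\,c(\hat h)\le m/n$. ∎

### A.5 Proof of Corollary 4.1

On the event (4), every $h\in\mathcal H$ satisfies
$$L(h_S^*)\le L_n(h_S^*)+\Delta\le L_n(h)+\Delta\le L(h)+2\Delta.\tag{7}$$
Now let $\mathcal H$ be agnostic PAC-learnable. Since $\gamma$ is arbitrary in Lemma 4.3, $\mathfrak R_n(\mathcal H)\to0$ uniformly over $x_1,\dots,x_n$. Hence $2\Delta\le\epsilon$ for every sample once $n$ exceeds a threshold depending only on $\epsilon,\delta,W,C$ and $\mathcal H$. ∎

### A.6 Proof of Corollary 4.2

Replacing each $a_i$ by $\bar a_i$ changes the functions in (6) by at most $\sum_i\epsilon_i$. On the event (5), we therefore have $|\mathrm{PR}-\overline{\mathrm{PR}}_n|\le\Delta+\sum_i\epsilon_i$ on $\mathcal H$. Repeat (7) with this estimate and this error bound. ∎

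### A.7 Proof of Theorem 5.1

Let $\ell(z,u)=\psi(x,y,u)\mathbf 1_{\{u\ne y\}}$. Then $L_n=\mathrm{PR}_n$, and $L=\mathrm{PR}$ by the definition of a density. Since $0\le\ell\le M$, this is an $(M/2,M)$-loss. Apply Corollary 4.1. ∎

## B The Bounded Differences Inequality

**Lemma B.1** (McDiarmid, 1989). *Let $G$ be a function of independent variables $Z_1,\dots,Z_n$ that changes by at most $c$ when any one variable is changed. For every $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$G\le\mathbb EG+c\sqrt{\frac{n\ln(1/\eta)}{2}}.$$

*Proof.* We may assume $c>0$. Suppose $V$ has mean zero and lies in an interval of length $c$. The function $\lambda\mapsto\ln\mathbb Ee^{\lambda V}$ and its derivative vanish at $0$. Its second derivative is the variance of a law on the same interval, hence at most $c^2/4$. Thus $\mathbb Ee^{\lambda V}\le e^{\lambda^2c^2/8}$.

Given $Z_1,\dots,Z_{i-1}$, the increment
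$$\mathbb E[G\mid Z_1,\dots,Z_i]-\mathbb E[G\mid Z_1,\dots,Z_{i-1}]$$
has mean zero and, by independence, lies in an interval of length $c$. Successive conditioning gives $\mathbb Ee^{\lambda(G-\mathbb EG)}\le e^{n\lambda^2c^2/8}$. For $t>0$, Markov's inequality with $\lambda=4t/(nc^2)$ yields
$$\mathbb P[G-\mathbb EG>t]\le e^{-2t^2/(nc^2)}.$$
Choose $t$ so that the right-hand side equals $\eta$. ∎
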